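\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\hpb}{h_{\mathrm{PB}}}
\newcommand{\bhpb}{\bar h_{\mathrm{PB}}}
\newcommand{\hce}{h_{\mathrm{CE}}}
\newcommand{\Spb}{\mathcal{S}_{\mathrm{PB}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}
\title{Order and chaos in fast-sampled approximate predictive control barrier function filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter based on a learned predictive control barrier function (PCBF) is nearly safe if the learning error is small. We ask whether a small error also determines how often the filter calls its solver and how the system moves along the boundary of the safe set. The answer depends on the power $p$ to which the training labels are raised. We consider control-affine systems at regular boundary points in the limit of fast sampling, with a decrease parameter $c_\Delta<1$ and with errors and disturbances that are negligible on the scale of one step. For $p\geq1$, the call rate and the averaged velocity are continuous functions of the state. For $p<1$, we give a necessary and sufficient condition for the call rate to be determined, and show that the closed loop is chaotic whenever the solver output is continuous. For cube root labels and $c_\Delta\leq1/4$, the condition fails at every regular point. In a linear example, two arbitrarily accurate regressors move almost every safe initial state in opposite directions.
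\end{abstract}

\section{INTRODUCTION}
A safety filter checks the input proposed by a controller and replaces it if it would lead to a constraint violation. The predictive control barrier function (PCBF) in~\cite{wabersich} bases this check on the value of an optimal control problem. Learning that value offline reduces the online problem to a single time step~\cite{didier23}.

Didier and Zeilinger~\cite{source} develop this approach with four design elements. The PCBF is extended by negative values inside the safe set. Only a fraction $c_\Delta$ of the largest possible decrease is imposed. A proposed input is accepted after one function evaluation if its successor is safe, so that the solver is called only on rejection. Finally, in their race car example, the regressor is trained on the cube root of the PCBF to emphasise the boundary. They prove input-to-state stability (ISS) of the safe set with respect to learning errors and disturbances.

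ISS bounds the distance to the safe set, but it does not describe the motion along its boundary. It also leaves the computational load open, which depends on the fraction of rejected inputs: an accepted step takes $0.26$\,ms in the race car example of~\cite{source}, and a solver call takes $37$\,ms. We therefore ask whether the call rate and the motion are determined once errors and disturbances are small. We find that the preprocessing of the labels decides this question, although it changes no level set of the PCBF.

\textit{Contributions.} Let the labels be raised to a power $p>0$ and let $c_\Delta<1$. The first three results concern the fast-sampling limit of control-affine systems at regular boundary points, under Assumptions~\ref{ass:reg} and~\ref{ass:err}.
\begin{enumerate}
\item For $p\geq1$, all limit trajectories solve one differential equation, and the call rate is a continuous function of the state (Theorem~\ref{thm:order}).
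\item For $p<1$, we characterise when the call rate is determined. If it is not, it can follow any time profile with values in an interval (Theorem~\ref{thm:rate}). One explicit inequality is necessary and sufficient for this to occur at all regular points. It holds for $p=1/3$ and $c_\Delta\leq1/4$ (Corollary~\ref{cor:cube}).
\item For every $p<1$, the undisturbed closed loop produces exponentially many sequences of decisions, provided the solver output is continuous (Theorem~\ref{thm:chaos}).
\item In a linear example with a fixed sampling time, arbitrarily small learning errors select the direction of motion from almost every safe initial state (Proposition~\ref{prop:ex}).
\end{enumerate}
These results are consistent with the safety guarantees in~\cite{source}. That paper uses $c_\Delta\in\{0.15,0.2\}$ with raw labels. For the race car, it states neither $c_\Delta$ nor whether the cube root is undone online, and we make no claim about its simulations.

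\textit{Related Work.} Chattering of safety filters is analysed and mitigated in~\cite{bejarano,brunke}. Undesired equilibria and limit cycles of continuous-time filters are studied in~\cite{mestres}, and~\cite{kiss} presents a chaotic three-state example with an unstable nominal loop. In comparison, the mechanism found here needs only one state and no unstable mode, and it is present at every regular boundary point. Circle maps have been used to describe event-triggered control in~\cite{gleizer} and sliding on intersecting switching surfaces in~\cite{jeffrey}. These works do not consider the training labels of a barrier function.

Our analysis leads to an interval map with two increasing branches. The distinction between such maps with a gap and with an overlap is due to Keener~\cite{keener}. Their rotation intervals and entropy are studied in~\cite{almt}, and our separating orbits are closely related to the completely invariant sets in~\cite{ding}. We use these ideas and prove the versions we need. The new parts are the reduction of the filter to such a map, the threshold $p=1$, the explicit inequality, and the transfer to nonlinear closed loops with learning errors.

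\textit{Structure.} Section~\ref{sec:prelim} recalls the algorithm, and Section~\ref{sec:depth} reduces it to a scalar recursion. Section~\ref{sec:main} contains the main results and Section~\ref{sec:ex} the example.

\textit{Notation.} The norm is Euclidean, $[v]_i$ is the $i$-th entry of $v$, and $(v)_+$ is its element-wise positive part. We write $\phi_p(s):=\operatorname{sign}(s)|s|^p$. Unless stated otherwise, $o(1)$ tends to zero with the sampling time $\tau$, uniformly in all other variables.

\section{PRELIMINARIES}\label{sec:prelim}
Consider the system $x(k+1)=f_\tau(x(k),u(k),w(k))$ with
\begin{align*}
f_\tau(x,u,w)&:=x+\tau(F(x,u)+w),\\
F(x,u)&:=F_0(x)+G(x)u,
\end{align*}
where $F_0$ and $G$ are continuous and $w$ is a disturbance. The input set $\cU$ is compact and convex. The proposed input is $\pi(x(k))$ for a continuous map $\pi$ with values in $\cU$.

Given constraints $c_x(x)\leq0$, tightenings $0=\Delta_0<\Delta_1<\dots$ and a terminal barrier function $h_f$, assign to a nominal prediction $x=x_0,\dots,x_N$ the values $\xi_i=c_x(x_i)+\Delta_i\mathbf 1$ for $i<N$ and $\xi_N=h_f(x_N)$. Minimising over inputs in $\cU$ gives
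\begin{align*}
\hpb(x)&:=\min\ \alpha_f(\xi_N)_++\textstyle\sum_{i<N}\Vert(\xi_i)_+\Vert,\\
\bhpb(x)&:=\min\ \max\nolimits_{i,j}\{[\xi_i]_j,\xi_N\},
\end{align*}
where we take $\alpha_f\geq1$. The safe set is $\Spb=\{x\mid\hpb(x)=0\}$. The continuous extension $\hce$ in~\cite{source} equals $\bhpb$ on $\Spb$. Elsewhere it equals $\hpb$, and there $\hpb\geq\bhpb>0$.

Let $\hat h$ be a continuous regressor of the labels $\phi_p\circ\hce$. The filter uses the two problems
\begin{equation}\label{eq:dec}
\Delta\hat h(x):=\hat h(x)-\min_{u\in\cU}\hat h(f_\tau(x,u,0))
\end{equation}
and
\begin{equation}\label{eq:filter}
\begin{aligned}
\min_{u\in\cU}\ &\Vert u-\pi(x)\Vert\\
\text{s.t. }&\hat h(f_\tau(x,u,0))-\hat h(x)\leq-c_\Delta\Delta\hat h(x),
\end{aligned}
\end{equation}
which we assume to be solved globally. Here $c_\Delta=1$ if $\Delta\hat h(x)<0$, and otherwise $c_\Delta=c$ for a fixed $c\in(0,1)$.

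\begin{algorithm}[h]
\caption{One step of the filter in~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\IF{$\hat h(f_\tau(x,\pi(x),0))\leq0$}
\STATE Apply $\pi(x)$ \hfill // acceptance, letter $\sA$
\ELSE
\STATE Solve \eqref{eq:dec} and \eqref{eq:filter}, apply the result \hfill // call, letter $\sC$
\ENDIF
\end{algorithmic}
\end{algorithm}

The PCBF and the regressor may depend on $\tau$, and we write $h_\tau:=\bhpb$. The analysis uses only the following two assumptions, so it also applies to other barrier functions.

\begin{assumption}[Regular boundary point]\label{ass:reg}
There are a closed ball $\cW$ with centre $x^*$ and a $C^1$ function $h$ with $h(x^*)=0$ such that the supremum norm and the Lipschitz constant of $h_\tau-h$ on a neighbourhood of $\cW$ tend to zero. With $d(x,u):=-\nabla h(x)^\top F(x,u)$, it holds on $\cW$ that
\[
a(x):=-d(x,\pi(x))>0,\quad b(x):=\max_{u\in\cU}d(x,u)>0.
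\]
\end{assumption}

The proposed input thus points outwards, and some input points inwards. The state constraints need not have relative degree one. For instance, consider $\ddot q=u$, $|u|\leq1$, $q\leq0$ and $\Delta_i=i\tau\beta$. Where $\dot q>0$, the horizon covers the braking manoeuvre and all other constraints are inactive, we have $h_\tau=q+\tau\sum_{l\geq0}(\dot q+\beta-l\tau)_+$. Hence $h=q+(\dot q+\beta)^2/2$ and $b=\beta$.

\begin{assumption}[Approximation error]\label{ass:err}
For each $M>0$, uniformly over the states in this neighbourhood with $|h_\tau|\leq M\tau$,
\begin{align*}
\hat h&=\phi_p(h_\tau)+o(\tau^p)&&\text{where }h_\tau\leq0,\\
\hat h&\geq\phi_p(h_\tau)-o(\tau^p)&&\text{where }h_\tau>0.
\end{align*}
\end{assumption}

This holds if the uniform error with respect to the labels is $o(\tau^p)$, i.e., small compared with the change of the labels over one step at the boundary.

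We call $z:=-h_\tau(x)/\tau$ the \emph{depth} of $x$. Fix $Z\geq1+\max_\cW(a+b)$ and $t_f>0$ such that $t_f(1+\max_{\cW\times\cU}\Vert F\Vert)$ is at most half the radius of $\cW$. Let $K:=\lfloor t_f/\tau\rfloor$.

\begin{definition}[Runs]
A family of runs, indexed by $\tau\to0$, consists of closed-loop trajectories $x(0),\dots,x(K)$ which start within half the radius of $\cW$ from $x^*$, have $|z(0)|\leq Z$, and satisfy
\begin{equation}\label{eq:run}
\Vert w(k)\Vert\leq\omega_\tau,\qquad\hat h(x(k))\leq\omega_\tau\tau^p
\end{equation}
for some $\omega_\tau\to0$. We denote by $\mathcal C_\tau(t)$ the number of calls before time $t$, multiplied by $\tau$.
\end{definition}

For small $\tau$, runs remain in $\cW$. By Lemma~\ref{lem:step} below, \eqref{eq:run} holds automatically if $w=0$ and $\hat h(x(0))\leq0$.

\begin{definition}[Determined call rate]
The call rate is determined at $x^*$ if there is a number $\rho$ with the following property. For every family of runs with $x(0)\to x^*$ and all $n_\tau\to\infty$ with $\tau n_\tau\to0$, the fraction of calls among the first $n_\tau$ steps tends to $\rho$.
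\end{definition}

\section{DEPTH DYNAMICS OF THE APPROXIMATE PCBF}\label{sec:depth}
In this section, we show that the depth follows a scalar recursion and collect the properties of its orbits.

\subsection{Reduction to a Scalar Recursion}
The constraint in~\eqref{eq:filter} averages two label values. In terms of the depth, this average becomes the power mean
\[
g(z):=\big((1-c)z^p+c(z+b)^p\big)^{1/p},\quad z\geq0,
\]
where we suppress the dependence on $x$. The corresponding gain in depth is $\kappa(z):=g(z)-z\in(0,b)$. Let $\Pi(x,s)$ be the projection of $\pi(x)$ onto $\cU(x,s):=\{u\in\cU\mid d(x,u)\geq s\}$, and let $\nu(x,z):=\Pi(x,\kappa(z))$. By strict feasibility, $\Pi$ is continuous where $s<b(x)$. For $z<0$, we give $g$, $\kappa$ and $\nu$ their values at $z=0$.

\begin{lemma}\label{lem:g}
The function $g$ is strictly increasing on $[0,\infty)$. For $p=1$, $\kappa\equiv cb$. For $p>1$, $g$ is convex and $g'<1$. For $p<1$, $g$ is concave, $g'>1$ and $g'(0^+)=\infty$.
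\end{lemma}
\begin{proof}
For $z>0$, let $r_1=(z/g)^p$ and $r_2=((z+b)/g)^p$. Then $(1-c)r_1+cr_2=1$ and
\[
g'=(1-c)r_1^{1-1/p}+cr_2^{1-1/p}.
\]
The map $r\mapsto r^{1-1/p}$ is strictly concave for $p>1$ and strictly convex for $p<1$, so Jensen's inequality compares $g'$ with $1$. For $p<1$, the first term diverges as $z\to0$. Convexity and concavity of $g$ follow from Minkowski's inequality and its reverse.
\end{proof}

The monotonicity of $\kappa$ is familiar from certainty equivalents under a power utility~\cite{pratt}.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:reg} and~\ref{ass:err} hold. Consider one step from $x\in\cW$ with $|z|\leq Z$, subject to~\eqref{eq:run}. Let $u$ be the applied input and $z'$ the next depth. Then $z\geq-o(1)$ and
\begin{align*}
\sA:\quad&z\geq a-o(1),&&z'=z-a+o(1),\\
\sC:\quad&z\leq a+o(1),&&z'=g(z)+o(1).
\end{align*}
At a call, $u=\nu(x,z)+o(1)$. For small $\tau$, it holds that $|z'|\leq Z$ and $\hat h(f_\tau(x,u,0))\leq0$.
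\end{lemma}
\begin{proof}
By Assumption~\ref{ass:reg}, any input $u\in\cU$ leads to the depth $z+d(x,u)+o(1)$, with or without the disturbance. Let $H:=-\hat h/\tau^p$. At a state of bounded depth $\zeta$, Assumption~\ref{ass:err} gives $H\leq\phi_p(\zeta)+o(1)$, with equality up to $o(1)$ if $\zeta\geq0$. Hence $H\geq-o(1)$ implies $\zeta\geq-o(1)$ and $H=(\zeta)_+^p+o(1)$, while $H<0$ implies $\zeta\leq o(1)$. Applying this to $x$ and to its proposed successor proves the bounds on $z$ and the case $\sA$.

At a call, the maximum of $H$ over the nominal successors is $((z)_++b)^p+o(1)$. Therefore $\Delta\hat h(x)>0$, and the constraint in~\eqref{eq:filter} reads
\[
H(f_\tau(x,u,0))\geq g(z)^p+o(1).
\]
The right-hand side is positive and bounded away from zero. The feasible set thus lies between $\cU(x,\kappa+e)$ and $\cU(x,\kappa-e)$ for some $0\leq e=o(1)$. With $\Pi_\pm:=\Pi(x,\kappa\pm e)$, the projection inequality shows that every minimiser $u$ satisfies
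\begin{align*}
\Vert u-\Pi_-\Vert^2&\leq\Vert u-\pi\Vert^2-\Vert\Pi_--\pi\Vert^2\\
&\leq\Vert\Pi_+-\pi\Vert^2-\Vert\Pi_--\pi\Vert^2.
\end{align*}
As $b-\kappa$ is bounded away from zero, uniform continuity of $\Pi$ gives $u=\nu+o(1)$. Since $\pi(x)\in\cU$ violates $d\geq\kappa$, this constraint is active at $\nu$, and so $z'=g(z)+o(1)$. Finally, an acceptance lowers the depth to at least $-o(1)$, and a call raises it to at most $a+b+o(1)$.
\end{proof}

\subsection{Orbits of the Recursion}
Fix $x\in\cW$, and set $L:=g(a)$ and $\lambda:=g'(a)$. An \emph{orbit} at $x$ is a finite or infinite sequence of numbers $y_k\in[0,L]$ and letters $\sigma_k$ such that each step has one of the forms
\begin{equation}\label{eq:orbit}
\begin{aligned}
\sigma_k&=\sA,&y_k&\geq a,&y_{k+1}&=y_k-a,\\
\sigma_k&=\sC,&y_k&\leq a,&y_{k+1}&=g(y_k).
\end{aligned}
\end{equation}
We say that the step \emph{ends} at $y_{k+1}$. Both letters are allowed at $a$, so limits of orbits are orbits. Any $m:=\lfloor L/a\rfloor+1$ consecutive steps contain a call.

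Acceptances end in $[0,\kappa(a)]$ and calls end in $[\kappa(0),L]$. By Lemma~\ref{lem:g}, these intervals are disjoint for $p>1$ and overlap for $p<1$.

\begin{lemma}\label{lem:compare}
Consider two finite orbits of equal length. Their numbers of calls differ by at most one if either
\begin{enumerate}
\item every acceptance of each orbit ends strictly below every call of the other, or
\item this holds with weak inequalities, and one of the orbits never visits $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Attach to the orbits $y$ and $y'$ counters $n$ and $n'$ which increase by one at each acceptance. We claim that the lexicographic inequality $(n,y)<(n',y')$ is preserved, with $\leq$ in case 2). This is clear if the letters agree or if only $y'$ accepts. If only $y$ accepts, then $y\geq a\geq y'$, which excludes $n=n'$ in both cases. After the step we thus have $n\leq n'$, and the hypothesis orders the new values as required. Starting from $n=0$ and $n'=1$ shows that $y$ has at most one more acceptance than $y'$. The claim follows by symmetry.
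\end{proof}

A one-sided infinite word is \emph{balanced} if the numbers of letters $\sC$ in any two windows of equal length differ by at most one. We use the following classical result.

\begin{lemma}[\cite{morse}, see also {\cite[Ch.~2]{lothaire}}]\label{lem:mh}
A balanced word has a rate $\rho$ such that every window of length $n$ contains between $n\rho-1$ and $n\rho+1$ letters $\sC$. From some index on, the indicator of $\sC$ equals $\lfloor(k+1)\rho+s\rfloor-\lfloor k\rho+s\rfloor$ for some $s$. In particular, every finite word occurs with a limiting frequency that depends only on $\rho$.
\end{lemma}

The next lemma is the standard averaging argument based on invariant measures.

\begin{lemma}\label{lem:avg}
Let Assumptions~\ref{ass:reg} and~\ref{ass:err} hold, and let $\varphi(x,z,\sigma)$ be continuous. Suppose that all bi-infinite orbits at $\bar x\in\cW$ have the same forward average $\bar\varphi(\bar x)$. Then the average of $\varphi$ over $n_\tau$ consecutive steps of a run tends to $\bar\varphi(\bar x)$ if $n_\tau\to\infty$, $\tau n_\tau\to0$ and the first state tends to $\bar x$. If the hypothesis holds on all of $\cW$, then $\bar\varphi$ is continuous.
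\end{lemma}
\begin{proof}
Extend the depths and letters of each window arbitrarily to an element of the compact space $([-Z,Z]\times\{\sA,\sC\})^{\mathbb Z}$, and take the empirical measure of its first $n_\tau$ shifts. Every weak limit of these measures is shift invariant. By Lemma~\ref{lem:step}, it is supported on non-negative sequences satisfying~\eqref{eq:orbit} at $\bar x$. Each entry of such a bounded sequence is preceded by a call and therefore lies in $[0,L]$. By invariance and dominated convergence, the integral of $\varphi(\bar x,\cdot,\cdot)$ equals $\bar\varphi(\bar x)$. The same argument, applied to sufficiently long orbits at points $x_j\to\bar x$, proves continuity.
\end{proof}

\section{MAIN THEORETICAL ANALYSIS}\label{sec:main}
We first treat $p\geq1$. For $p<1$, we then show that orbits can be realised in closed loop, and use this to analyse the call rate and the number of decision sequences.

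\subsection{Determined Behaviour for $p\geq1$}
\begin{theorem}\label{thm:order}
Let Assumptions~\ref{ass:reg} and~\ref{ass:err} hold with $p\geq1$. Then the call rate is determined at $x^*$. Moreover, there are continuous functions $\rho$ and $\bar u$ on $\cW$, depending only on $F,\cU,\pi,h,p$ and $c$, with the following property. Every sequence of linearly interpolated runs with $\tau\to0$ has a uniformly convergent subsequence, and for every such subsequence and its limit $x(\cdot)$,
\[
\dot x=F(x,\bar u(x)),\quad h(x)=0,\quad\mathcal C_\tau(t)\to\int_0^t\rho(x(s))\,ds.
\]
For $p=1$, $\rho=a/(a+cb)$ and $\bar u=(1-\rho)\pi+\rho\,\Pi(\cdot,cb)$.
\end{theorem}
\begin{proof}
Let $\varphi$ be the pair consisting of the indicator of $\sC$ and the input, which is $\pi(x)$ for $\sA$ and $\nu(x,z)$ for $\sC$. We verify the hypothesis of Lemma~\ref{lem:avg} at every $x\in\cW$.

For $p=1$, an orbit with $j$ calls in $n$ steps satisfies $y_n-y_0=(a+cb)j-an$. As $\nu$ does not depend on the depth, this gives the stated averages.

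For $p>1$, case 1) of Lemma~\ref{lem:compare} applies to all pairs of orbits. All infinite orbits are thus balanced with a common rate, and have the same word frequencies by Lemma~\ref{lem:mh}. Since $g'\leq\lambda<1$ on $[0,a]$, the last $n$ letters determine the current value up to $L\lambda^{\lfloor n/m\rfloor}$. Hence $\varphi$ is a uniform limit of functions of finitely many letters, and its average is the same for all orbits.

Let $(\rho,\bar u):=\bar\varphi$, and divide each run into windows of $\lceil\tau^{-1/2}\rceil$ steps. By Lemmata~\ref{lem:step} and~\ref{lem:avg} and compactness of $\cW$, the call fraction and the mean input in each complete window differ by $o(1)$ from the values of $\rho$ and $\bar u$ at its first state. The interpolated runs are uniformly Lipschitz, so the Arzel\`a--Ascoli theorem gives a convergent subsequence. Summing over the windows yields the differential equation in integral form and the limit of $\mathcal C_\tau$. Finally, $|h_\tau(x(k))|\leq Z\tau$ implies $h(x(t))=0$.
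\end{proof}

We do not assert that the solutions of this differential equation are unique, since its right-hand side is only shown to be continuous.

\subsection{Realisation of Orbits for $p<1$}
In the rest of this section, $p<1$, and $a,b,g,\kappa$ refer to $x^*$. Hence $g'\geq\lambda>1$ on $(0,a]$. Under the following assumption, our constructions need no disturbance.

\begin{assumption}[Continuous solver]\label{ass:cont}
For small $\tau$, the applied solution of~\eqref{eq:filter} is continuous on the set of states in $\cW$ with $0<z\leq Z$ and $\hat h\leq0$ at which the solver is called.
\end{assumption}

\begin{lemma}\label{lem:cont}
Let Assumption~\ref{ass:reg} hold and let $\hat h=\phi_p\circ\hce$. If $h_\tau+M\Vert\cdot\Vert^2$ is convex near $\cW$ for some $M$ independent of $\tau$, then Assumption~\ref{ass:cont} holds.
\end{lemma}
\begin{proof}
The constraint in~\eqref{eq:filter} has the form $h_\tau(f_\tau(x,u,0))/\tau\leq s(x)$ with continuous $s<0$. Moving an infeasible input a fraction $\theta$ of the way to a maximiser of $d(x,\cdot)$ lowers the left-hand side by at least $\theta(b(x)-\kappa-o(1))$, where $\kappa$ is the gain at the current state. The maximiser itself is feasible. A violation $e$ can therefore be removed by a change of $O(e)$ in the input.

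Suppose $u_1\neq u_2$ are minimisers. Their midpoint lowers the squared cost by $\Vert u_1-u_2\Vert^2/4$ and violates the constraint by at most $O(\tau)\Vert u_1-u_2\Vert^2$. Removing this violation contradicts optimality for small $\tau$, so the minimiser is unique. If $x_j\to x$, the minimiser at $x$ can be made feasible at $x_j$ by a vanishing change. Every limit of minimisers at $x_j$ is thus the minimiser at $x$.
\end{proof}

This covers linear systems with convex $c_x$ and $h_f$, as well as any fixed $C^2$ barrier function. We say that an orbit has \emph{margin} $\delta>0$ if $y_k\geq\delta$ and $|y_k-a|\geq\delta$ for all $k$.

\begin{lemma}\label{lem:shadow}
Let Assumptions~\ref{ass:reg} and~\ref{ass:err} hold with $p<1$, and let $\delta>0$. If $\cW$ and then $\tau$ are sufficiently small, the letters of every orbit of length $K$ with margin $\delta$ are produced by a run with $x(0)=x^*+o(1)$ whose calls occur at depths in $(0,a)$. Under Assumption~\ref{ass:cont}, the run can be chosen with $w=0$.
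\end{lemma}
\begin{proof}
Under Assumption~\ref{ass:cont}, set $w=0$. Otherwise, set $w=0$ at acceptances and $w=G(x)(\nu(x,z)-u)$ at calls, which is $o(1)$ by Lemma~\ref{lem:step}. In both cases, the successor is continuous in $x$ for each letter.

Let $r=\min\{\delta,1\}/2$, and choose $\eta\in(0,r)$ with $\lambda(r-m\eta)-\eta\geq r$. By Assumption~\ref{ass:err} and Lemma~\ref{lem:step}, for small $\cW$ and $\tau$, every state in $\cW$ whose depth $z$ is within $r$ of $y_k$ satisfies $\hat h\leq0$ and produces the letter $\sigma_k$. Its next depth is within $\eta$ of $z-a$ or $g(z)$, respectively.

Set $r_0=r$, and let $r_{k+1}=r_k-\eta$ after $\sA$ and $r_{k+1}=r$ after $\sC$. Then $r-m\eta\leq r_k\leq r$. Let $I_k:=[y_k-r_k,y_k+r_k]$. Since $\nabla h(x^*)\neq0$ and $h_\tau\to h$, there is a segment $J_0$ of initial states, within $o(1)$ of $x^*$, whose depths fill exactly $I_0$.

Suppose that $x(k)$ is continuous on a subsegment $J_k$ and that $z(k)$ maps $J_k$ onto $I_k$. Then $x(k+1)$ is continuous on $J_k$. By the choice of $\eta$ and the intermediate value theorem, the range of $z(k+1)$ contains $I_{k+1}$. Hence some subsegment $J_{k+1}\subseteq J_k$ is mapped exactly onto $I_{k+1}$. Any initial state in $J_K$ gives the required run.
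\end{proof}

\subsection{The Call Rate for $p<1$}
\begin{definition}[Separating orbit]
A bi-infinite orbit is separating if all its acceptances end at or below $\kappa(0)$ and all its calls end at or above $\kappa(a)$.
\end{definition}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:reg} and~\ref{ass:err} hold with $p<1$. The call rate is determined at $x^*$ if and only if a separating orbit exists.

If none exists, there are $\rho_-<\rho_+$ such that the following holds for sufficiently small $\cW$. For every measurable $\varrho:[0,t_f]\to[\rho_-,\rho_+]$, there is a family of runs with $x(0)\to x^*$ and
\begin{equation}\label{eq:profile}
\mathcal C_\tau(t)\to\int_0^t\varrho(s)\,ds\quad\text{uniformly on }[0,t_f].
\end{equation}
Under Assumption~\ref{ass:cont}, these runs can be chosen with $w=0$.
\end{theorem}
\begin{proof}
\textit{1) A separating orbit determines the rate:} Such an orbit never visits $a$. Indeed, an acceptance at $a$ is followed by a call ending at $\kappa(0)<\kappa(a)$, and a call at $a$ is followed by an acceptance ending at $\kappa(a)>\kappa(0)$. Case 2) of Lemma~\ref{lem:compare} therefore compares it with every orbit, including its own shifts. It is thus balanced, and every bi-infinite orbit has its rate. Lemma~\ref{lem:avg} shows that the call rate is determined.

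\textit{2) Backward orbits:} For a threshold $\theta\in(\kappa(0),\kappa(a))$, define the predecessor of $y$ by
\[
B_\theta(y):=\begin{cases}y+a,\text{ with letter }\sA,&y<\theta,\\
g^{-1}(y),\text{ with letter }\sC,&y\geq\theta.\end{cases}
\]
For two thresholds $\theta<\theta'$, both maps preserve the interval $[g^{-1}(\theta),\theta'+a]\subset(0,L)$. Any succession of the two maps, started at $g^{-1}(\theta)$, generates in reverse time an orbit with margin
\[
\delta=\min\{g^{-1}(\theta),\,a-g^{-1}(\theta'+a)\}>0.
\]
Any two orbits generated by $B_\theta$ alone satisfy case 1) of Lemma~\ref{lem:compare}. Their words are therefore balanced with a common rate $\rho_\theta$, and the number of calls in any $n$ of their steps is within $2$ of $n\rho_\theta$.

\textit{3) Equal rates give a separating orbit:} Suppose that $\rho_\theta$ does not depend on $\theta$. Take infinite backward orbits for two thresholds $\theta<\theta'$. By Lemma~\ref{lem:mh}, they contain a common word of length $2n$ for every $n$. Along this word, backward acceptances preserve the distance between the two orbits, and backward calls divide it by at least $\lambda$. During the last $n$ backward steps, the distance is thus at most $e_n:=L\lambda^{-\lfloor n/m\rfloor}$.

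This part of the $\theta$-orbit has length $n$, its acceptances end below $\theta$, and its calls end at or above $\theta'-e_n$. Centre these finite orbits at index zero and let $n\to\infty$, $\theta\to\kappa(0)$ and $\theta'\to\kappa(a)$. By compactness, a subsequence converges to a separating orbit.

\textit{4) Prescribing the rate:} If no separating orbit exists, step 3) gives two thresholds with different rates $\rho_-<\rho_+$. By Lemma~\ref{lem:shadow}, the orbits of each threshold are realised by runs, which can be continued with $w=0$ if $\cW$ had to be shrunk. The call rate is therefore not determined.

Given $\varrho$, divide the $K$ steps into blocks of length $\lceil\sqrt K\rceil$. Construct an orbit backwards from step $K$. In each block, use first one threshold and then the other, in the proportion that matches the mean of $\varrho$ on that block. The number of calls up to any step $k$ then differs from $\tau^{-1}\int_0^{k\tau}\varrho$ by $O(\sqrt K)$. The orbit has margin $\delta$, so Lemma~\ref{lem:shadow} yields~\eqref{eq:profile}.
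\end{proof}

By homogeneity, the existence of a separating orbit depends only on $p$, $c$ and $a/b$. We next identify the designs $(p,c)$ for which it fails regardless of the system. Taking $b=1$, define
\[
\kappa_1:=\kappa(0),\quad\kappa_2:=\kappa(\kappa_1),\quad\kappa_3:=\kappa(\kappa_2).
\]

\begin{corollary}\label{cor:cube}
Let Assumptions~\ref{ass:reg} and~\ref{ass:err} hold with $p<1$.
\begin{enumerate}
\item For every $c\in(0,1)$, the call rate is undetermined if $a/b$ is sufficiently small.
\item It is undetermined for all values of $a/b$ if and only if
\begin{equation}\label{eq:crit}
\kappa_3>\kappa_1+\kappa_2.
\end{equation}
\item Inequality~\eqref{eq:crit} holds for $p=1/3$ and $0<c\leq1/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $b=1$. Every bi-infinite orbit contains the words $\sC\sA$ and $\sA\sC$. For a separating orbit, these imply, respectively,
\begin{equation}\label{eq:nec}
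\kappa(a)\leq\kappa_1+a,\qquad\kappa(a)\leq g(\kappa_1)=\kappa_1+\kappa_2.
\end{equation}

1) As $\kappa'(0^+)=\infty$, the first inequality fails for small $a$.

2) Let~\eqref{eq:crit} hold. For $a\geq\kappa_2$, we have $\kappa(a)\geq\kappa_3$, which contradicts the second inequality in~\eqref{eq:nec}. For $a\leq\kappa_2$, concavity gives $(\kappa(a)-\kappa_1)/a\geq(\kappa_3-\kappa_1)/\kappa_2>1$, which contradicts the first. If~\eqref{eq:crit} fails, take $a=\kappa_2>\kappa_1$. The orbit alternating between $\kappa_1$ and $\kappa_1+\kappa_2$ is then separating.

3) Here $\kappa_1=c^3$ and $\kappa_2=c^3s^3$, where
\[
(1+s^3)^{1/3}=1-c+(1+c^3)^{1/3}\in[1.75,\,2.01-c].
\]
Hence $1.63\leq s\leq2.01-c$. Inequality~\eqref{eq:crit} is equivalent to $g(\kappa_2)>c^3(1+2s^3)$, and $g(\kappa_2)\geq c^3((1-c)s+1)^3$. Concavity of the cube root gives $(1+2s^3)^{1/3}\leq1.26s+0.21/s^2$. It thus suffices that $(0.26+c)s+0.21/s^2<1$. Since $(0.26+c)(2.01-c)$ increases on $[0,1/4]$, the left-hand side is at most $0.51\cdot1.76+0.08<1$.
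\end{proof}

If an input saturates during calls, an undetermined call rate also leaves the motion undetermined.

\begin{corollary}\label{cor:motion}
In Theorem~\ref{thm:rate}, suppose that no separating orbit exists and that $G(x^*)$ is injective. Suppose further that $[\nu(x,z)]_i=u_{\mathrm s}$ for some $i$, a constant $u_{\mathrm s}\neq[\pi(x^*)]_i$, all $x$ near $x^*$ and all $z\in(0,a)$. Then, for sufficiently small $\cW$, the runs have a continuum of distinct limit trajectories starting at $x^*$.
\end{corollary}
\begin{proof}
Take the runs constructed for a constant $\varrho\in[\rho_-,\rho_+]$. Along a subsequence, the states converge uniformly to $x(\cdot)$ and the inputs converge weakly to $\tilde u(\cdot)$, with $\dot x=F(x,\tilde u)$. Lemma~\ref{lem:step} and~\eqref{eq:profile} give $[\tilde u]_i=(1-\varrho)[\pi(x)]_i+\varrho u_{\mathrm s}$. For small $\cW$, the trajectory determines $\tilde u$ and hence $\varrho$.
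\end{proof}

\subsection{Chaos for $p<1$}
Let $T$ be the map on $[0,L)$ defined by~\eqref{eq:orbit}, with the letter $\sA$ at $a$. For $p\geq1$, this map is injective, so each further step splits at most one of the intervals on which the word is constant. It then has at most $n+1$ words of length $n$. For $p<1$, the number of words grows exponentially, even if the call rate is determined. This is the sense in which we call the closed loop chaotic.

\begin{theorem}\label{thm:chaos}
Let Assumptions~\ref{ass:reg}--\ref{ass:cont} hold with $p<1$, and let
\[
0<\gamma<\frac{a}{g(a)}\log g'(a).
\]
If $\cW$ and then $\tau$ are sufficiently small, undisturbed runs with $x(0)=x^*+o(1)$ produce at least $e^{\gamma K}$ different words of length $K$.
\end{theorem}
\begin{proof}
A call raises the value by at most $\kappa(a)=L-a$, so any $q$ steps contain at least $qa/L-1$ calls. The first $q$ letters partition $[0,L)$ into finitely many half-open intervals. On each of them, $T^q$ is continuous with slope at least $\Lambda_q:=\lambda^{qa/L-1}$. Choose $q$ such that $M:=\lfloor\Lambda_q/8\rfloor>e^{\gamma q}$, and let $\ell>0$ be smaller than the length of each of these intervals.

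Any closed interval $I\subset[0,L)$ of length $\ell$ meets at most two members of the partition. Let $I'$ be the closed middle half of its longest part. As neither branch of $T$ contracts, the points of $I'$ keep the margin $\ell/8$ at times $0,\dots,q-1$. The interval $T^q(I')$ has length at least $\Lambda_q\ell/4$, so it contains $M$ closed intervals of length $\ell$ at mutual distance at least $\ell$.

Repeating this construction indefinitely gives, for each $n$, at least $M^n$ infinite orbits with margin $\ell/8$, any two of which are $\ell$ apart at some time up to $nq$. Choose $q'$ with $\Lambda_{q'}\ell>L$. Two values that are $\ell$ apart cannot share their next $q'$ letters. There are hence at least $M^{\lfloor(K-q')/q\rfloor}\geq e^{\gamma K}$ words for large $K$, and Lemma~\ref{lem:shadow} realises all of them.
\end{proof}

\begin{remark}\label{rem:fix}
The regressor can still be trained on transformed labels. If $\hat h$ satisfies Assumption~\ref{ass:err} with exponent $p$, then $\phi_{1/p}\circ\hat h$ satisfies it with exponent $1$. Undoing the transformation before forming~\eqref{eq:dec} and~\eqref{eq:filter} therefore restores Theorem~\ref{thm:order} and leaves the learned safe set unchanged.
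\end{remark}

\section{EXAMPLE}\label{sec:ex}
The runs in Theorem~\ref{thm:rate} start from specially selected states. We now show that, at a fixed sampling time, the learning error alone can select the behaviour from almost every initial state. The construction stabilises a periodic orbit by a small perturbation, in the spirit of~\cite{ogy}. Consider
\begin{align*}
x_1(k+1)&=x_1(k)+\tfrac14(u_1(k)+u_2(k)),\\
x_2(k+1)&=x_2(k)+\tfrac14u_1(k),
\end{align*}
with $\tau=1/4$, $\cU=[-3,3]\times[-497,497]$, $\pi\equiv(1,3)$ and $c=0.2$. The position $x_2$ along the boundary is unconstrained. We use the PCBF of the first state, with $c_x=|x_1|-1000$, $h_f=|x_1|-500$, $N=10$ and $\Delta_i=10^{-3}i$.

Steering $x_1$ to zero by up to $125$ per step shows that the safe set is $|x_1|\leq1000$. For $500\leq x_1\leq1000$, the same prediction gives $\hce=x_1-1000$, since no later value $\xi_i$ exceeds $\xi_0$.

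\begin{proposition}\label{prop:ex}
For every $\epsilon>0$ and $j\in\{2,4\}$, there is a smooth, strictly increasing function $\hat\phi$ with $\sup|\hat\phi-\phi_{1/3}|\leq\epsilon$ such that Algorithm~\ref{alg} with $\hat h=\hat\phi\circ\hce$ eventually repeats the word $\sC\sA^j$ from almost every safe initial state. For $j=2$, the call rate is $1/3$ and the mean velocity of $x_2$ is $-1/3$. For $j=4$, the call rate is $1/5$ and the mean velocity is $+1/5$.
\end{proposition}
\begin{proof}
\textit{1) Construction:} For small $\eta>0$, let $\psi$ be smooth and odd, equal to the cube root on $[\eta,\infty)$, and such that $\psi'\geq1$ on $[0,\eta]$. On $[0,1]$, define
\[
g_0(y):=\big(0.8\,\psi(y)+0.2\,(y+125)^{1/3}\big)^3.
\]
Then $g_0(0)=1$ and $5.8<g_0(1)<6$. Moreover, $g_0'\geq2.4$ on $[0,\eta]$, and $g_0'>1$ on $[\eta,1]$ by Lemma~\ref{lem:g}. Hence $g_0(y_j)=y_j+j$ for some $y_j\in(0,1)$.

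Modify $g_0$ inside a small interval $Q$ around $y_j$ to obtain a smooth function $\hat g$ with $\hat g'>0$ and two further properties: $\hat g-j$ fixes both endpoints of an open interval $J\subset Q$, and $\hat g'>1$ outside $J$. Let $\chi$ be the odd diffeomorphism which equals $\hat g\circ g_0^{-1}$ on $g_0(Q)\subset(j,j+1)$ and the identity on the rest of $[0,\infty)$. Set $\hat\phi:=\psi\circ\chi^{-1}$. The error is at most $\epsilon$ if $\eta$ and $Q$ are small.

\textit{2) Closed loop:} Let $y=1000-x_1$. At a safe state, the proposed input is accepted exactly if $y\geq1$, and it lowers $y$ by $1$. For $y\in[0,1)$, the constraint in~\eqref{eq:filter} requires the next value $y'$ to satisfy
\[
\hat\phi(y')\geq0.8\,\hat\phi(y)+0.2\,\hat\phi(y+125)=\psi(g_0(y)),
\]
so that $y'=\hat g(y)$. Successive calls thus follow the map $P(y)=\hat g(y)\bmod1$. The interval $J$ is invariant under $P$ and produces the word $\sC\sA^j$.

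As $\hat g(y)-y\geq1$, a call lowers $u_1+u_2$ from $4$ to at most $-4$. Without the input bounds, both entries would drop by at least $4$, so the minimiser has $u_1=-3$. The mean of $u_1$ over $\sC\sA^j$ is therefore $(j-3)/(j+1)$.

\textit{3) Almost every point enters $J$:} Every open interval contains a subinterval which is eventually mapped into $J$. Indeed, its images grow geometrically until one meets $J$ or contains a discontinuity. In the second case, the next image contains some interval $(0,\delta)$. The first branch of $P$ fixes $0$, expands and is onto $[0,1)$, so a later image contains $(0,1)$.

Let $E$ be the set of points that never enter $J$. Redefine $P$ on $J$ to be affine onto $(0,1)$, which changes neither $E$ nor the inclusion $P(E)\subseteq E$. The new map is piecewise $C^2$ with $\inf P'>1$. For such maps, the theorem of Lasota and Yorke~\cite[Thm.~1]{lasota} states that the Ces\`aro means of the push-forwards of any integrable density converge in $L^1$ to a density of bounded variation.

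If $E$ had positive measure, we could apply this to the uniform density on $E$. The limit would vanish almost everywhere outside $E$ and, being of bounded variation, would be positive on an interval. Then $E$ would contain almost all of that interval, which contradicts the first paragraph of this step. Finally, every safe initial value of $y$ reaches $[0,1)$ by an integer translation, so the exceptional initial states have measure zero.
\end{proof}

\section{CONCLUSION}
At regular boundary points of fast-sampled control-affine systems, the approximate PCBF filter with $c_\Delta<1$ changes its behaviour at the label exponent $p=1$. For $p\geq1$, the call rate and the averaged velocity are insensitive to vanishing errors and disturbances. For $p<1$, each call expands differences in depth, and the call rate is determined exactly when a separating orbit exists. No such orbit exists for the cube root with $c_\Delta\leq1/4$. Undoing the label transformation online removes the effect. Corners of the safe set, where several constraints are active, are not covered by our analysis and remain open.

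\begin{thebibliography}{99}
\bibitem{wabersich} K.~P. Wabersich and M.~N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, pp. 2638--2651, 2023.
\bibitem{didier23} A.~Didier, R.~C. Jacobs, J.~Sieber, K.~P. Wabersich, and M.~N. Zeilinger, ``Approximate predictive control barrier functions using neural networks: A computationally cheap and permissive safety filter,'' arXiv:2211.15104, 2022.
\bibitem{source} A.~Didier and M.~N. Zeilinger, ``Approximate predictive control barrier function for discrete-time systems,'' arXiv:2411.11610, 2024.
\bibitem{bejarano} F.~Pizarro Bejarano, L.~Brunke, and A.~P. Schoellig, ``Multi-step model predictive safety filters: Reducing chattering by increasing the prediction horizon,'' arXiv:2309.11453, 2023.
\bibitem{brunke} L.~Brunke, S.~Zhou, M.~Che, and A.~P. Schoellig, ``Practical considerations for discrete-time implementations of continuous-time control barrier function-based safety filters,'' arXiv:2404.12329, 2024.
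\bibitem{mestres} P.~Mestres, Y.~Chen, E.~Dall'Anese, and J.~Cort\'es, ``Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles,'' arXiv:2501.09289, 2025.
\bibitem{kiss} A.~K. Kiss, P.~Mestres, A.~Bartfai, S.~S. Mousavi, and A.~D. Ames, ``Regions of attraction of CBF-based safety filters for stable planar linear systems,'' arXiv:2610.21221, 2026.
\bibitem{gleizer} G.~de~A. Gleizer and M.~Mazo~Jr., ``Chaos and order in event-triggered control,'' arXiv:2201.04462, 2022.
\bibitem{jeffrey} M.~R. Jeffrey, G.~Kafanas, and D.~J.~W. Simpson, ``Jitter in dynamical systems with intersecting discontinuity surfaces,'' arXiv:1610.03976, 2016.
\bibitem{keener} J.~P. Keener, ``Chaotic behavior in piecewise continuous difference equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~261, pp. 589--604, 1980.
\bibitem{almt} L.~Alsed\`a, J.~Llibre, M.~Misiurewicz, and C.~Tresser, ``Periods and entropy for Lorenz-like maps,'' \emph{Ann. Inst. Fourier}, vol.~39, pp. 929--952, 1989.
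\bibitem{ding} Y.~Ding, ``Renormalization and $\alpha$-limit set for expanding Lorenz maps,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~29, pp. 979--999, 2011.
\bibitem{pratt} J.~W. Pratt, ``Risk aversion in the small and in the large,'' \emph{Econometrica}, vol.~32, pp. 122--136, 1964.
\bibitem{morse} M.~Morse and G.~A. Hedlund, ``Symbolic dynamics II. Sturmian trajectories,'' \emph{Amer. J. Math.}, vol.~62, pp. 1--42, 1940.
\bibitem{lothaire} M.~Lothaire, \emph{Algebraic Combinatorics on Words}. Cambridge Univ. Press, 2002.
\bibitem{ogy} E.~Ott, C.~Grebogi, and J.~A. Yorke, ``Controlling chaos,'' \emph{Phys. Rev. Lett.}, vol.~64, pp. 1196--1199, 1990.
\bibitem{lasota} A.~Lasota and J.~A. Yorke, ``On the existence of invariant measures for piecewise monotonic transformations,'' \emph{Trans. Amer. Math. Soc.}, vol.~186, pp. 481--488, 1973.
\end{thebibliography}
\end{document}
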